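# The bootstrap, eigenvalue bias and the constant $\sqrt2-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue of a sample covariance matrix is biased upward, and the bootstrap estimate of this bias is known to be unreliable. We ask how much of the bias it can miss. For $n$ i.i.d. sub-Gaussian observations with known mean and non-degenerate mixed fourth moments, we prove that the expected bootstrap estimate is at least $\sqrt2-1-o(1)$ times the true bias as $n\to\infty$, uniformly in the dimension and in the population covariance. The constant is sharp. Under the same assumptions, the worst overestimation is by a factor of order $\log n/\log\log n$. The main tool is a dimension-free invariance principle for the top eigenvalue of a reweighted covariance matrix.

## 1 Introduction

Estimating bias is one of the original uses of the bootstrap [10], and Principal Component Analysis is a natural place for it, since the top sample eigenvalue overshoots its target. El Karoui and Purdom [11] examined this use by simulation when the dimension $p$ is comparable to the sample size $n$. They found that the bootstrap estimate of bias is too small for some populations and too large for others nearby.

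The two errors have different consequences. An analyst who overestimates the bias becomes too cautious, while one who underestimates it mistakes noise for signal. This suggests a question that we have not seen asked: *is there a fraction of the bias that the bootstrap always finds, even where it is inconsistent?*

An elementary calculation points to an answer. Write $\Sigma$, $S$ and $S^*$ for the population, sample and bootstrapped covariance matrices. If $S-\Sigma$ and $S^*-S$ were independent copies of a Gaussian matrix, then $S^*$ would have the law of $\Sigma+\sqrt2(S-\Sigma)$. Convexity of the top eigenvalue gives
$$\lambda_1\big(\Sigma+\sigma(S-\Sigma)\big)-\lambda_1(\Sigma)\ \ge\ \sigma\big(\lambda_1(S)-\lambda_1(\Sigma)\big)\qquad(\sigma\ge1),\tag{1}$$
so the bootstrap would find at least $\sqrt2-1\approx41\%$ of the bias. The premise, however, is false in high dimension. Even in low dimension, the bias can be much smaller than the error in the central limit theorem.

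**Our framework: arbitrary dimension and spectrum.** We let $n\to\infty$ and allow $p$, $\Sigma$ and the law of the data to depend on $n$ in any way, subject to conditions A1 and A2 of Section 3. The first is a sub-Gaussian tail bound and the second is a lower bound on mixed fourth moments. No eigengap, eigenvalue decay or independence between coordinates is required.

**Contributions of the paper.** Under A1 and A2, Theorem 3 shows that the fraction $\sqrt2-1$ is asymptotically guaranteed in expectation, and that it cannot be improved. It also shows that subtracting $2.42$ times the bootstrap estimate from the top sample eigenvalue gives a lower bound for $\lambda_1(\Sigma)$, up to a relative error $O_P(n^{-1/2})$. Theorem 4 describes the opposite error. Unbounded overestimation sets in when the relative bias passes the order $\log\log n/\log n$.

Two approximation results lie behind these statements. Theorem 1 determines the true bias up to constants for every spectrum. Theorem 2 shows that, when the relative bias is small, reweighting the data by bounded weights has nearly the same effect on the expected top eigenvalue as dilating $S-\Sigma$.

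### 1.1 Notations and conventions

The observations are $X_i=\Sigma^{1/2}Z_i\in\mathbb R^p$, with $p\ge2$. The $Z_i$ are i.i.d. copies of $Z=(z_1,\dots,z_p)^\top$, where $\mathbf EZ=0$ and $\mathbf EZZ^\top=I$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p>0$. We put
$$S=\frac1n\sum_iX_iX_i^\top,\qquad S^*=\frac1n\sum_iw_iX_iX_i^\top,\qquad\hat\lambda_1=\lambda_1(S),$$
where $w$ is Multinomial$(n;1/n,\dots,1/n)$ and independent of the data. With $\mathbf E^*$ the expectation over $w$, the bias and its bootstrap estimate are
$$b=\mathbf E\hat\lambda_1-\lambda_1,\qquad\hat b=\mathbf E^*\lambda_1(S^*)-\hat\lambda_1 .$$
Both are nonnegative by Jensen's inequality.

We write $\ell_n=\log n/\log\log n$ and use $\|\cdot\|$ for the operator norm. A scalar added to a matrix stands for that multiple of $I$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constant $L$ in A1 and A2.

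### 1.2 Review of earlier results

In fixed dimension, the bootstrap is consistent for simple eigenvalues and inconsistent at ties [8, 9]. Yao and Lopes [22] prove distributional consistency for separated eigenvalues when $\operatorname{tr}\Sigma/\lambda_1$ is small compared with $\sqrt n$, up to logarithms. Lopes, Erichson and Mahoney [16] bootstrap $\|S-\Sigma\|$ under eigenvalue decay. That norm bounds the error of $\hat\lambda_1$, but it can be of much larger order.

For $p\asymp n$, bootstrapped extreme eigenvalues are studied in [6, 21, 23] under independent-component or elliptical models. Those papers show that the largest weights can govern the top eigenvalue, an idea we also use. Modified bootstraps for this regime are developed in [4, 5, 7]. To our knowledge, no earlier work compares $\hat b$ with $b$ uniformly over dimensions and spectra.

On the technical side, the universality theory of Brailovskaya and van Handel [3] compares sums of independent matrices with Gaussian ones. Its errors involve $\log p$, which we cannot afford. We instead combine Lindeberg's replacement method with the soft spectral edge of Batson, Spielman and Srivastava [2] and Srivastava and Vershynin [20]. For Theorem 1 we rescale coordinates by their distance to the top eigenvalue, as in Reiß and Wahl [19] and Jirak and Wahl [13].

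## 2 Numerical evidence

We ran no new simulations. The table below is computed from Supplementary Tables S1–S4 of [11], where $n=1000$ and $r=p/n$. Each entry is the median bootstrap estimate divided by the true bias.

| Population | $\lambda_1$ | $r=0.01$ | $r=0.1$ | $r=0.3$ | $r=0.5$ |
|---|---|---|---|---|---|
| Gaussian | $1$ | 0.47 | 0.60 | 0.76 | 0.90 |
| Elliptical, uniform radius | $1$ | 0.45 | 0.66 | 0.94 | 1.13 |
| Elliptical, normal radius | $1$ | 0.50 | 0.84 | 1.01 | 1.06 |
| Elliptical, exponential radius | $1$ | 0.47 | 0.67 | 0.73 | 0.75 |
| Gaussian | $1+3\sqrt r$ | 1.00 | 1.15 | 1.25 | 1.37 |

The underestimation is worst in the *lowest* dimension, and there it hardly depends on the population. In none of the 80 settings of those four tables is the estimate below $0.42$ times the bias. These figures are only suggestive: they come from rounded medians for centered data, and the third and fourth populations fall outside A1.

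## 3 Theoretical results

**Assumptions.** There is a constant $L\ge1$, not depending on $n$, such that:

- **A1.** $\mathbf E\exp(v^\top Z)\le\exp(L|v|^2/2)$ for all $v\in\mathbb R^p$.
- **A2.** $\mathbf E(u^\top Z)^2(v^\top Z)^2\ge1/L$ for all orthonormal $u,v$.

Limits are taken along arbitrary sequences of populations satisfying these assumptions. All proofs are in the Appendix.

### 3.1 Approximation results

Let $\beta$ be the unique positive solution of
$$\beta=\frac1n\sum_{j\ge2}\frac{(\lambda_1+\beta)\lambda_j}{\lambda_1+\beta-\lambda_j}.\tag{2}$$
Setting $\beta=0$ on the right gives Lawley's classical approximation to the bias [15]. The regularized version has the correct order for every spectrum.

**Theorem 1.** *Under A1 and A2, $c\beta\le b\le C\beta$ for all $n$, $p$ and $\Sigma$.*

For deterministic weights $\omega\in[0,\infty)^n$, put
$$S_\omega=\Sigma+\frac1n\sum_i\omega_i(X_iX_i^\top-\Sigma),\qquad\sigma(\omega)^2=\frac1n\sum_i\omega_i^2 .$$
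Since the bootstrap weights sum to $n$, we have $S^*=S_w$.

**Theorem 2.** *Assume A1, fix $T\ge1$, and let $a=\beta/\lambda_1+n^{-1/2}$. There are $c_T,C_T>0$, depending only on $L$ and $T$, such that if $a\le c_T$ and $\omega\in[0,T]^n$, then*
$$\Big|\mathbf E\lambda_1(S_\omega)-\mathbf E\lambda_1\big(\Sigma+\sigma(\omega)(S-\Sigma)\big)\Big|\le C_T\lambda_1a^{4/3},\tag{3}$$
$$\mathbf E\big|\lambda_1(S_\omega)-\mathbf E\lambda_1(S_\omega)\big|\le C_T\lambda_1\big(n^{-1/2}+a^{4/3}\big).\tag{4}$$

For example, if $\Sigma=I$ and $p/n\to0$ at any rate, the error in (3) is $O((p/n)^{2/3})$, while $\beta\asymp(p/n)^{1/2}$.

### 3.2 Consequences for the bootstrap

Our main result limits underestimation.

**Theorem 3.** *Assume A1 and A2.*

1. *For every sequence of dimensions and covariance matrices,*
$$\liminf_{n\to\infty}\frac{\mathbf E\hat b}{b}\ \ge\ \sqrt2-1 .$$
2. *For every fixed $\gamma>1+\sqrt2$, the distance from $\lambda_1$ to the interval $[\hat\lambda_1-\gamma\hat b,\ \hat\lambda_1]$ is $O_P(\lambda_1/\sqrt n)$.*
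3. *Both constants are sharp. If $\Sigma=I$ and $p=o(n/\ell_n^2)$, then $\mathbf E\hat b/b\to\sqrt2-1$. If also $p\to\infty$, then $\hat b/(\hat\lambda_1-\lambda_1)\to\sqrt2-1$ in probability, and part 2 fails for every $\gamma\in[0,1+\sqrt2)$.*

Thus the usual corrected estimate $\hat\lambda_1-\hat b$ has upward bias at most $(2-\sqrt2+o(1))\,b$. The next result says when it overcorrects.

**Theorem 4.** *Assume A1 and A2, and let $\kappa_n=\ell_nb/\lambda_1$.*

1. *For $n\ge n_0(L)$ we have $\mathbf E\hat b\le C\ell_nb$. If moreover $\kappa_n\le c$, then $\mathbf E\hat b\le Cb$.*
2. *If $\kappa_n\to0$ and $b=o(\lambda_1-\lambda_2)$, then $\mathbf E\hat b/b\to1$.*
3. *If $\kappa_n\to\infty$, then $\mathbf E\hat b/b\to\infty$. If $b/\lambda_1$ is bounded away from zero, this ratio has exact order $\ell_n$.*

For $\Sigma=I$, the ratio therefore tends to $\sqrt2-1$ when $p\ll n/\ell_n^2$ and to infinity when $p\gg n/\ell_n^2$. This agrees with the increase along the first two rows of the table. It also shows that, at any fixed $r>0$, the underestimation in those rows eventually gives way to overestimation in mean.

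### 3.3 Discussion of assumptions and remarks

**Populations covered.** A1 and A2 hold for Gaussian data and for the elliptical model with bounded radius used in the theory of [11]. They also hold for independent, uniformly sub-Gaussian coordinates whose kurtoses are bounded away from 1. A2 enters only through the bound $b\ge c\beta$. Under A1 alone, the proof gives $\mathbf E\hat b\ge(\sqrt2-1)b-o(\beta)$.

**Some tail condition is needed.** Take $p=2$. Let $X_i$ be uniform on the unit circle with probability $\pi=n^{-2}$, and zero otherwise. Then A2 holds, and
$$\lambda_1=\frac\pi2,\qquad\mathbf E\hat\lambda_1\ge\frac{1-(1-\pi)^n}n\ge\pi\Big(1-\frac1{2n}\Big),\qquad\mathbf E\lambda_1(S^*)\le\operatorname{tr}\Sigma=\pi .$$
Hence $\mathbf E\hat b/b\le1/(n-1)$.

**Why ask only for a constant fraction?** For Gaussian data with $p/n\to r$, a randomly oriented spike below the phase transition gives a law contiguous to the null [17]. The limit of $\hat\lambda_1$ is the same in both cases [1], so the limiting biases differ. No estimator of $b$ can therefore be ratio-consistent in probability throughout our class.

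**Limitations.** We treat the mean as known. We also give no rate in Theorem 3(1), so it is not a guarantee at a particular sample size.

## 4 Conclusion

Under A1 and A2, the errors of the bootstrap estimate of eigenvalue bias are asymmetric. Its expectation can be too large by a factor of order $\log n/\log\log n$, but asymptotically it is never too small by more than a factor $1+\sqrt2$. An inconsistent bootstrap thus still yields a one-sided correction that is valid in every dimension.

---

# Appendix

Throughout, we scale so that $\lambda_1=1$ and rotate so that $\Sigma=\operatorname{diag}(1,\Sigma_2)$ is diagonal. This preserves A1 and A2. Put $g=1-\lambda_2$ and $\rho=\operatorname{tr}\Sigma/n$. From (2),
$$\operatorname{tr}\Sigma_2\le n\beta,\qquad\frac{\beta^2}{1+\beta}\le\rho\le\beta+\frac1n,\qquad\beta(g+\beta)\ge\frac{\lambda_2}n.\tag{5}$$
Let $W_\omega=n^{-1}\sum_i\omega_i(Z_iZ_i^\top-I)$, so that $S_\omega=\Sigma+\Sigma^{1/2}W_\omega\Sigma^{1/2}$.

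## S1 Review of existing results

Assume A1, and let $B\succeq0$ be deterministic. For $t\ge1$, put $d=\operatorname{tr}B+t\|B\|$.

The inequality of Hsu, Kakade and Zhang [12] gives
$$\mathbf P(Z^\top BZ>3Ld)\le e^{-t}.\tag{6}$$
In particular, $\|Z^\top BZ\|_{L^8}\le C\operatorname{tr}B$.

By Koltchinskii and Lounici [14, Theorem 9], for every $k\ge1$, with probability at least $1-e^{-t}$,
$$\Big\|\sum_{i\le k}B^{1/2}(Z_iZ_i^\top-I)B^{1/2}\Big\|\le C\big(\sqrt{k\|B\|d}+d\big).$$
Integrating the tail gives the same bound for the $L^t$ norm.

To pass to weighted sums, write $\omega_i=\int_0^\infty\mathbf 1\{\omega_i>y\}\,dy$ and define
$$K(\omega)=\max_i\omega_i,\qquad U(\omega)=\int_0^\infty\Big(\frac{\#\{i:\omega_i>y\}}n\Big)^{1/2}dy .$$
Then $\sigma(\omega)\le U\le K$. Minkowski's and Markov's inequalities show that
$$\|B^{1/2}W_\omega B^{1/2}\|\le C\Big(U\sqrt{\|B\|d/n}+Kd/n\Big),\tag{7}$$
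both in $L^t$ norm and with probability at least $1-e^{-t}$.

Finally, $\max_iw_i/\ell_n\to1$ in probability; see [18].

## S2 Proofs

### S2.1 Proof of Theorem 1

Let $\omega\ge0$ satisfy $\sum_i\omega_i=n$, $U\le3$ and $K\le\sqrt n$. Write
$$S_\omega=\begin{pmatrix}s&v^\top\\v&M\end{pmatrix},\qquad\delta=\lambda_1(S_\omega)-s,\qquad m=\frac1n\sum_{j\ge2}\frac{\lambda_j\,\mathbf Ez_1^2z_j^2}{1+\beta-\lambda_j}.$$
Then $\mathbf E\delta=\mathbf E\lambda_1(S_\omega)-1$. Also $0\le\delta\le\operatorname{tr}M$, because $S_\omega\succeq0$.

**Lemma 1.** *For such weights:*

*(a) If $K\beta\le c$, then $\mathbf E\delta^2\le C\beta^2$.*

*(b) If all $\omega_i=1$ and $\beta\le4$, then $\mathbf E\delta\ge c\beta$.*

*(c) If $n\to\infty$, $K\beta\to0$ and $\beta/g\to0$, then $\mathbf E\delta=\sigma(\omega)^2m+o(\beta)$.*

*Proof.* For $x\ge\beta$, put
$$D_x=1+x-\Sigma_2,\qquad\xi_x=\big\|D_x^{-1/2}\big(M-\Sigma_2-(s-1)\big)D_x^{-1/2}\big\|,\qquad q=v^\top D_\beta^{-1}v .$$
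By definition,
$$(1-\xi_x)D_x\preceq s+x-M\preceq(1+\xi_x)D_x .\tag{8}$$

We first estimate $q$ and $\xi_x$. We have
$$q=\sum_{j\ge2}\frac{\lambda_j\,(W_\omega)_{1j}^2}{1+\beta-\lambda_j},$$
so $\mathbf Eq=\sigma(\omega)^2m$. The Marcinkiewicz–Zygmund inequality gives $\|(W_\omega)_{1j}\|_{L^8}\le C/\sqrt n$, and hence $\|q\|_{L^4}\le C\beta$.

Apply (7) to $B=\operatorname{diag}(0,\Sigma_2D_x^{-1})$, which has trace at most $n\beta$ and norm at most $1/(g+x)$. Apply it also to $B=e_1e_1^\top$. With probability at least $1-2e^{-t}$,
$$\xi_x\le C\Big(\sqrt{\tfrac\beta{g+x}}+K\beta+\frac t{\sqrt n\,(g+x)}\Big)\le CK\beta+Ct\Big(\sqrt{\tfrac\beta{g+x}}+\frac1{\sqrt n}\Big).\tag{9}$$
The second inequality is immediate if $g\ge1/2$. Otherwise it follows from (5), which gives $1/n\le2\beta(g+x)$.

Next we relate $\delta$ to $q$. The matrix $s+\delta-S_\omega$ is positive semidefinite and singular. Taking its Schur complement gives
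$$\delta=v^\top(s+\delta-M)^{-1}v\qquad\text{whenever }s+\delta-M\succ0.\tag{10}$$
By (8), we always have $s+\delta-M\preceq hD_\beta$ with $h=1+\xi_\beta+\delta/(g+\beta)$. Testing $s+\delta-S_\omega$ on the vector $(1,D_\beta^{-1}v/h)$ gives
$$q\le\delta\Big(1+\xi_\beta+\frac\delta{g+\beta}\Big).\tag{11}$$

(a) Let $x=y\beta$ with $y_0\le y\le n^2$, and take $t=c'y^{1/4}$ in (9). Choose $c$ and $c'$ small, and $y_0\ge1$ large enough that $t\ge1$. Then $\xi_x\le1/2$ with probability at least $1-2e^{-t}$. On that event, (8) and (10) show that $\delta>x$ implies $\delta\le2q$. Therefore
$$\mathbf P(\delta>y\beta)\le2e^{-t}+\mathbf P(q>y\beta/2)\le Cy^{-4}.$$
For $y>n^2$, use $\|\operatorname{tr}M\|_{L^8}\le C\operatorname{tr}\Sigma_2\le Cn\beta$ to get $\mathbf P(\delta>y\beta)\le C(n/y)^8\le Cy^{-4}$. Integrating the tail proves (a).

(b) By A2, $\mathbf Eq=m\ge\beta/(5L)$. By the Paley–Zygmund inequality, $q\ge m/2$ with probability at least some $c_1>0$. By (9), $\xi_\beta\le C$ outside an event of probability $c_1/2$. On the intersection, (11) forces $\delta\ge c\beta$.

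(c) By (9), $\xi_\beta\to0$ in probability, and by (a), $\delta/g\to0$ in probability. By (8),
$$s+\delta-M\succeq(1-\xi_\beta-\beta/g)D_\beta .$$
Hence (10) and (11) give $\delta-q=o_P(\beta)$. Both $\delta/\beta$ and $q/\beta$ are bounded in $L^2$, so $\mathbf E|\delta-q|=o(\beta)$. ∎

*Proof of Theorem 1.* Take all $\omega_i=1$. The upper bound follows from Lemma 1(a) when $\beta\le c$. When $\beta>c$, (7) and (5) give $b\le C(\sqrt\rho+\rho)\le C\beta$.

The lower bound follows from Lemma 1(b) when $\beta\le4$. When $\beta>4$, use $\hat\lambda_1\ge|X_1|^2/n$ and (5) to get $b\ge\rho-1\ge4\beta/5-1\ge\beta/2$. ∎

### S2.2 Proof of Theorem 2

Fix $N>0$. For a symmetric matrix $A$, let $\Phi(A)$ be the unique $u>\lambda_1(A)$ with
$$\operatorname{tr}(u-A)^{-1}=N .$$
This is the soft edge of [2, 20]. It is increasing in $A$, and $\Phi(A+y)=\Phi(A)+y$ for scalar $y$. We need a second-order expansion of $\Phi$ that is uniform in $A$.

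**Lemma 2.** *Assume A1. Let $Z'$ be an independent copy of $Z$, and let*
$$H=\alpha ZZ^\top+\alpha'Z'Z'^\top,\qquad0\le\alpha,\alpha'\le\varepsilon\le\frac1{24LN}.$$
*For deterministic $A$, put $\Delta=\Phi(A+H)-\Phi(A)$. Then $\mathbf E\Delta^2\le C\varepsilon^2$ and*
$$\big|\mathbf E\Delta-(\alpha+\alpha')-(\alpha^2+\alpha'^2)\chi(A)\big|\le C\varepsilon^3N^2,$$
*where $\chi(A)$ does not depend on $\alpha,\alpha'$.*

*Proof.* For $y\ge0$, let $R_y=(\Phi(A)+y-A)^{-1}$ and $\theta_y=\operatorname{tr}R_yH$. Write $R=R_0$ and $\theta=\theta_0$.

*Size of $\Delta$.* If $\theta_y<1$, then $R_y^{-1}-H\succ0$ and
$$(R_y^{-1}-H)^{-1}\preceq R_y+\frac{R_yHR_y}{1-\theta_y}.$$
Also $N-\operatorname{tr}R_y=y\operatorname{tr}RR_y$. Thus, as in [2], we have $0\le\Delta\le y$ whenever
$$\theta_y<1\quad\text{and}\quad\operatorname{tr}R_y^2H\le(1-\theta_y)\,y\operatorname{tr}RR_y .\tag{12}$$
Take $y=24L\varepsilon t$ with $t\ge1$. Since $\operatorname{tr}R_y\le N$ and $\|R_y\|\le1/y$, (6) shows that with probability at least $1-4e^{-t}$,
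$$\theta_y\le6L\varepsilon(N+t/y)\le\tfrac12,\qquad\operatorname{tr}R_y^2H\le12L\varepsilon t\operatorname{tr}R_y^2\le\tfrac y2\operatorname{tr}RR_y .$$
Then (12) holds. This proves $\mathbf E\Delta^2\le C\varepsilon^2$.

*Expansion.* Put
$$\langle B\rangle=\frac{\operatorname{tr}R^2B}{\operatorname{tr}R^2},\qquad\Delta_1=\langle H\rangle,$$
$$Q(y)=\langle(H-y)R(H-y)\rangle=\langle HRH\rangle-2y\langle RH\rangle+y^2\langle R\rangle .$$
We have $HRH\preceq\theta H$. Since $\operatorname{tr}R^2\ge\|R\|^2$, we also have $0\le\langle RH\rangle\le\|R\|\Delta_1\le\theta$. Consequently
$$0\le Q(y)\le5\theta\Delta_1,\qquad|Q'(y)|\le4\theta\qquad(0\le y\le2\Delta_1).\tag{13}$$

Suppose first that $\theta\le1/4$. For $y=2\Delta_1$ we have $\theta_y\le1/4$ and $\frac23R\preceq R_y\preceq R$, and $R_y$ commutes with $R$. So (12) holds, and $\Delta\le2\Delta_1$. The matrix $J=R^{1/2}(H-\Delta)R^{1/2}$ therefore satisfies $-2\theta\preceq J\preceq\theta$.

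The equation defining $\Delta$ is $\operatorname{tr}R(I-J)^{-1}=\operatorname{tr}R$. Using $(I-J)^{-1}=I+J+J^2(I-J)^{-1}$, it becomes
$$(\Delta-\Delta_1)\operatorname{tr}R^2=\operatorname{tr}RJ^2(I-J)^{-1}.$$
Now $\operatorname{tr}RJ^2=Q(\Delta)\operatorname{tr}R^2$, and $J^2(I-J)^{-1}$ lies between $(1-2\theta)J^2$ and $(1+2\theta)J^2$. Hence
$$|\Delta-\Delta_1-Q(\Delta)|\le2\theta Q(\Delta)\le10\theta^2\Delta_1 .$$
In particular $|\Delta-\Delta_1|\le7.5\,\theta\Delta_1$, so (13) gives $|Q(\Delta)-Q(\Delta_1)|\le30\theta^2\Delta_1$. It follows that
$$|\Delta-\Delta_1-Q(\Delta_1)|\le40\,\theta^2(\Delta+\Delta_1).\tag{14}$$
If $\theta>1/4$, then (14) follows directly from (13) and the triangle inequality.

*Expectation.* By (6), $\|\theta\|_{L^4}\le C\varepsilon N$ and $\|\Delta_1\|_{L^2}\le C\varepsilon$. So the right side of (14) has mean at most $C\varepsilon^3N^2$. Clearly $\mathbf E\Delta_1=\alpha+\alpha'$. Finally, $H-\Delta_1=\alpha V+\alpha'V'$, where $V=ZZ^\top-\langle ZZ^\top\rangle$ has mean zero and $V'$ is an independent copy. Therefore
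$$\mathbf EQ(\Delta_1)=(\alpha^2+\alpha'^2)\chi(A),\qquad\chi(A)=\mathbf E\langle VRV\rangle .\qquad∎$$

*Proof of Theorem 2.* Constants may now depend on $T$, and $a$ is small. Write $W=W_\omega$.

**Step 1: reduction to an additive model.** Let $\Gamma=\Sigma^{-1}-I\succeq0$, and note that $\Gamma_{11}=0$. For $a\le1/2$ we have $1-\lambda_j+a\lambda_j\ge(1+\beta-\lambda_j)/2$. Therefore
$$\operatorname{tr}(a+\Gamma)^{-1}=\sum_j\frac{\lambda_j}{1-\lambda_j+a\lambda_j}\le\frac1a+2n\beta\le2na.\tag{15}$$
The function $\tau(y)=\lambda_1(W-y\Gamma)$ is convex, nonincreasing and at least $W_{11}$. Put
$$\zeta=\max\{a,\ |W_{11}|,\ \tau(1/2)\}.$$

Apply (7) with $B=(x+\Gamma)^{-1}$ and $x=C_1ta$, where $C_1\ge1$. Here $\|B\|=1/x$, and $d/n\le3a$ by (15). If $C_1$ is large and $a$ is small, then $\|B^{1/2}WB^{1/2}\|\le1/2$ with probability at least $1-e^{-t}$. On that event $\pm W\preceq(x+\Gamma)/2$, so $\zeta\le x$. Hence
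$$\mathbf E\zeta^2\le Ca^2.\tag{16}$$

Let $\eta=\lambda_1(S_\omega)-1$, so that $\eta\ge W_{11}\ge-\zeta$. The matrix
$$S_\omega-(1+\eta)=\Sigma^{1/2}\big(W-(1+\eta)\Gamma-\eta\big)\Sigma^{1/2}$$
is negative semidefinite and singular. Thus $\eta=\tau(1+\eta)$.

For $y\ge1/2$ we have $|\tau(y)|\le\zeta$, and convexity gives $|\tau(y)-\tau(1)|\le4\zeta|y-1|$. If $\eta\ge-1/2$, this yields
$$|\eta-\lambda_1(W-\Gamma)|\le4\zeta^2.\tag{17}$$
If $\eta<-1/2$, then $\zeta>1/2$ and the left side is at most $2\zeta$, so (17) still holds.

**Step 2: smoothing.** Take $N=na^{2/3}$ and $A=W-\Gamma$. Since $W\preceq\zeta+\Gamma/2$, we have $2\zeta-A\succeq(a+\Gamma)/2$. By (15),
$$\operatorname{tr}(2\zeta-A)^{-1}\le4na\le N,$$
and so $\Phi(A)\le2\zeta$. The function $u\mapsto(u-\lambda_1(A))\operatorname{tr}(u-A)^{-1}$ is nondecreasing for $u>\lambda_1(A)$. Comparing its values at $\Phi(A)$ and at $2\zeta$ gives
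$$0\le\Phi(A)-\lambda_1(A)\le\frac{3\zeta\cdot4na}N=12a^{1/3}\zeta .$$
Together with (16) and (17), this shows that for every $\omega\in[0,T]^n$,
$$\mathbf E\big|\lambda_1(S_\omega)-1-\Phi(W_\omega-\Gamma)\big|\le Ca^{4/3}.\tag{18}$$

**Step 3: equalizing the weights.** Let $\sigma=\sigma(\omega)$. If $\omega$ is not constant, choose $i,j$ with $\omega_i>\sigma>\omega_j$. Replace these two weights by $\sigma$ and $(\omega_i^2+\omega_j^2-\sigma^2)^{1/2}$. This move preserves the sum of squares and stays in $[0,T]^n$. After at most $n$ moves, all weights equal $\sigma$.

For one move, condition on the other observations and apply Lemma 2, with $\varepsilon=T/n$, before and after the move. The lemma applies because $\varepsilon N=Ta^{2/3}$ is small. The linear term $\alpha+\alpha'$ cancels against the centering in $W_\omega$, and the quadratic term is unchanged by the move. So $\mathbf E\Phi(W_\omega-\Gamma)$ changes by at most
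$$C\varepsilon^3N^2\le Ca^{4/3}/n .$$
Summing over the moves and using (18) at both ends proves (3).

By Lemma 2, deleting one term $\omega_iZ_iZ_i^\top/n$ changes $\Phi$ by at most $C/n$ in $L^2$. The Efron–Stein inequality then gives $\operatorname{Var}\Phi(W_\omega-\Gamma)\le C/n$. With (18), this proves (4). ∎

### S2.3 Proof of Theorems 3 and 4

We write $\mathbf E_X$ for expectation over the data with $w$ fixed. We begin with two preparations.

**Typical weights.** Let $n_k=\#\{i:w_i\ge k\}$, and let $\Pi$ be Poisson with mean 1. Then $\mathbf En_k\le n/k!$ and $\mathbf En_k/n\to\pi_k:=\mathbf P(\Pi\ge k)$. Define
$$\mathcal G=\Big\{\max_iw_i\le4\ell_n,\ \ |n_k-\mathbf En_k|\le n^{2/3}\text{ for all }k\Big\}.$$
A union bound, together with McDiarmid's inequality applied to the $n$ draws, gives $\mathbf P(\mathcal G^c)=O(n^{-2})$.

For a fixed integer $T\ge0$, the following hold uniformly on $\mathcal G$:
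$$\sigma(w)^2\to2,\qquad\sigma(w\wedge T)^2\to\sigma_T^2:=\mathbf E(\Pi\wedge T)^2,\qquad U\big((w-T)_+\big)\le\sum_{k>T}\frac1{\sqrt{k!}}+o(1).\tag{19}$$
Here $\sigma_T\uparrow\sqrt2$ as $T\to\infty$. The case $T=0$ gives $U(w)\le3$ for large $n$, so Lemma 1 applies on $\mathcal G$.

For every $w$ we have $0\le\mathbf E_X\lambda_1(S_w)-1\le\operatorname{tr}\Sigma_2\le n\beta$. Thus
$$b+\mathbf E\hat b=\mathbf E^*\big[(\mathbf E_X\lambda_1(S_w)-1)\mathbf 1_{\mathcal G}\big]+O(\beta/n).\tag{20}$$

**Large bias.** Suppose $\beta$ is bounded away from zero. Then so is $\rho$, by (5), and (7) gives $\mathbf E\hat\lambda_1=O(\rho)$.

Choose $i^*$ uniformly among the indices of largest weight. It is uniform on $\{1,\dots,n\}$ and independent of $\max_iw_i$. Since $\lambda_1(S^*)\ge w_{i^*}|X_{i^*}|^2/n$, for large $n$ we have
$$\mathbf E^*\lambda_1(S^*)\ge\frac{\ell_n}3\cdot\frac{\operatorname{tr}S}n .$$
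The variable $\operatorname{tr}S/n$ has mean $\rho$ and variance at most $C\rho^2/n$. In this regime, therefore,
$$\liminf_n\frac{\mathbf E\hat b}{\ell_nb}>0,\qquad\hat b/\hat\lambda_1\to\infty\ \text{ in probability}.\tag{21}$$

*Proof of Theorem 4.* We use $b\asymp\beta$ throughout.

(1) If $\ell_n\beta\le c$, then Lemma 1(a) and (20) give $\mathbf E\hat b\le Cb$. Otherwise $1/\ell_n\le C\beta$, and $\rho\le2\beta$ for large $n$. On $\mathcal G$, (7) with $B=\Sigma$ then gives
$$\mathbf E_X\lambda_1(S_w)-1\le C(\sqrt\rho+\ell_n\rho)\le C(1/\ell_n+\ell_n\rho)\le C\ell_n\beta,$$
and (20) concludes.

(2) Lemma 1(c) holds along every admissible sequence of weights, hence uniformly on $\mathcal G$. With (19) and (20), it gives $b=m+o(\beta)$ and $b+\mathbf E\hat b=2m+o(\beta)$.

(3) The second assertion follows from (21) and part 1. For the first, by (21) and a subsequence argument, we may assume $\beta\to0$.

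Fix $w$ such that $\alpha=\max_iw_i/n$ lies in $[\ell_n/(2n),4\ell_n/n]$. This event has probability tending to one. Averaging over all observations except one of largest weight, Jensen's inequality gives
$$\mathbf E_X\lambda_1(S_w)\ge\mathbf E\lambda_1(\Sigma+\alpha X_1X_1^\top)-\alpha .$$
Let $x=\ell_n\beta^2/8$, which eventually exceeds $\beta$. The eigenvalue on the right is always at least 1. It is at least $1+x$ when $F:=\alpha X_1^\top(1+x-\Sigma)^{-1}X_1\ge1$. By (2),
$$\mathbf EF\ge\alpha\,\frac\beta x\sum_{j\ge2}\frac{\lambda_j}{1+\beta-\lambda_j}=\frac{\alpha n\beta^2}{x(1+\beta)}\ge2 .$$
By (6) and the Paley–Zygmund inequality, $\mathbf P(F\ge1)\ge c$. The remaining values of $w$ contribute nonnegatively, so
$$b+\mathbf E\hat b\ge c\,\ell_n\beta^2-4\ell_n/n .$$
Dividing by $b\asymp\beta$ finishes the proof. ∎

*Proof of Theorem 3.* We always have $\hat\lambda_1\ge S_{11}=1+O_P(n^{-1/2})$, so in part 2 only the left endpoint needs attention. If $\beta$ is bounded away from zero, parts 1 and 2 follow from (21). By passing to subsequences, we may therefore assume $\beta\to0$. Then
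$$a^{4/3}=o(b)+O(n^{-2/3}).\tag{22}$$

Fix an integer $T\ge2$. Let $\tilde w$ be obtained from $w$ by replacing all weights $w_i\ge T$ with their average. By exchangeability, $\tilde w=\mathbf E^*[w\mid w\wedge T]$. So for every data set, Jensen's inequality gives
$$\mathbf E^*\lambda_1(S^*)\ge\mathbf E^*\lambda_1(S_{\tilde w}).$$

On $\mathcal G$, the average in question is
$$T+\sum_{k>T}\frac{n_k}{n_T}\ \longrightarrow\ T+\sum_{k>T}\frac{\pi_k}{\pi_T}\le T+\frac1T,$$
where we used $\pi_{k+1}\le\pi_k/(k+1)$. Hence $\tilde w\in[0,T+1]^n$ for large $n$. Also $\sigma(\tilde w)\ge1$ because $\tilde w$ has mean 1, and $\sigma(\tilde w)\ge\sigma_T-o(1)$ because $\tilde w\ge w\wedge T$.

Put $Y=\mathbf E^*[(\lambda_1(S_{\tilde w})-1)\mathbf 1_{\mathcal G}]$. Since $S_{\tilde w}\succeq0$,
$$\hat b\ge Y-(\hat\lambda_1-1)-O(n^{-2}).\tag{23}$$
By (3) and (1),
$$\mathbf EY\ge(\sigma_T-o(1))\,b-O(a^{4/3}).\tag{24}$$
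By (4), both $Y$ and $\hat\lambda_1$ are within $O(n^{-1/2}+a^{4/3})$ of their means in $L^1$.

(1) Along a subsequence with $\beta\ge n^{-3/5}$, (22)–(24) give $\liminf\mathbf E\hat b/b\ge\sigma_T-1$. Now let $T\to\infty$.

Along a subsequence with $\beta<n^{-3/5}$, (5) shows that either $g\ge1/2$ or $g+\beta\ge n^{-2/5}/2$. Thus $\beta/g\to0$, and Theorem 4(2) gives $\mathbf E\hat b/b\to1$.

(2) The estimates above give
$$\hat\lambda_1-1=b+o_P(b)+O_P(n^{-1/2}),\qquad\hat b\ge(\sigma_T-1)b-o_P(b)-O_P(n^{-1/2}).\tag{25}$$
Choose $T$ with $\gamma(\sigma_T-1)>1$. Then $(\hat\lambda_1-\gamma\hat b-1)_+=O_P(n^{-1/2})$.

(3) Here $b\asymp a\asymp\sqrt{p/n}$, so both $a^{4/3}$ and $\ell_np/n$ are $o(b)$. Since $\Sigma=I$,
$$\lambda_1(S_w)-1\le\lambda_1(W_{w\wedge T})+\|W_{(w-T)_+}\| .$$
Fix $w\in\mathcal G$. By (3) and the homogeneity of $\lambda_1$, the first term has mean $(\sigma_T+o(1))b$. By (7) and (19), the second has mean at most
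$$Cb\sum_{k>T}(k!)^{-1/2}+o(b).$$
Insert these bounds in (20), and let $n\to\infty$ and then $T\to\infty$. This gives $\limsup\mathbf E\hat b/b\le\sqrt2-1$, and part 1 identifies the limit.

If $p\to\infty$, then $n^{-1/2}=o(b)$. By (25), $(\hat\lambda_1-1)/b\to1$ in probability and $\hat b/b\ge\sqrt2-1-o_P(1)$. Since $\hat b/b$ is nonnegative and its mean tends to $\sqrt2-1$, it converges to $\sqrt2-1$ in probability. For $\gamma<1+\sqrt2$, it follows that $\sqrt n\,(\hat\lambda_1-\gamma\hat b-1)\to+\infty$ in probability. ∎

## Bibliography

[1] J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97, 2006.

[2] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[3] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34, 2024.

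[4] H. Dette and A. Rohde. Computationally tractable nonparametric bootstrap of high-dimensional sample covariance matrices. arXiv:2406.16849.

[5] X. Ding, Y. Hu and J. Xie. Bias-corrected multiplier bootstrap inference for spectral edges of large covariance matrices. arXiv:2607.08089.

[6] X. Ding, J. Xie, L. Yu and W. Zhou. Extreme eigenvalues of sample covariance matrices under generalized elliptical models with applications. arXiv:2303.03532.

[7] N. Dörnemann and M. E. Lopes. Tracy-Widom, Gaussian, and bootstrap: approximations for leading eigenvalues in high-dimensional PCA. arXiv:2503.23097.

[8] L. Dümbgen. On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95, 1993.

[9] M. L. Eaton and D. E. Tyler. On Wielandt's inequality and its application to the asymptotic distribution of the eigenvalues of a random symmetric matrix. *Ann. Statist.* 19, 1991.

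[10] B. Efron. Bootstrap methods: another look at the jackknife. *Ann. Statist.* 7, 1979.

[11] N. El Karoui and E. Purdom. The bootstrap, covariance matrices and PCA in moderate and high-dimensions. arXiv:1608.00948.

[12] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.

[13] M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.* 412, 2023.

[14] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 2017.

[15] D. N. Lawley. Tests of significance for the latent roots of covariance and correlation matrices. *Biometrika* 43, 1956.

[16] M. E. Lopes, N. B. Erichson and M. W. Mahoney. Bootstrapping the operator norm in high dimensions: error estimation for covariance matrices and sketching. arXiv:1909.06120.

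[17] A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 2013.

[18] M. Raab and A. Steger. "Balls into bins": a simple and tight analysis. *Proc. RANDOM*, 1998.

[19] M. Reiß and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* 48, 2020.

[20] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.

[21] J. Xie. Multiplier bootstrap and edge phase transitions of high-dimensional covariance matrices. arXiv:2608.15053.

[22] J. Yao and M. E. Lopes. Rates of bootstrap approximation for eigenvalues in high-dimensional PCA. arXiv:2104.07328.

[23] L. Yu, P. Zhao and W. Zhou. Testing the number of common factors by bootstrapped sample covariance matrix in high-dimensional factor models. arXiv:2202.06188.
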